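\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title{\textbf{\Large The Rank Needed to Approximate a Smoothing Spline\\ Uniformly in the Smoothing Parameter}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Wang (2019) approximated smoothing splines with $K$ precomputed eigenfunctions and gave error bounds that hold for all smoothing parameters at once. We determine the rank that such uniform accuracy requires at $n$ random design points. For the polynomial spline of order $m$, the relative error in the fitted values vanishes uniformly when $K/n^{1+1/m}\to\infty$. When $K/n^{1+1/m}\to0$, it stays away from zero for every precomputed subspace. Thus the threshold for the cubic spline is $n^{3/2}$, whereas existing inequalities based on the separation distance require $n^2$. In several dimensions the threshold is governed by nearly collinear clusters of design points. We find its exponent for the common thin-plate and Mat\'ern models. The main tool is a Bernstein inequality for random points that is sharp for these models.
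\end{abstract}

\section{Introduction}

A smoothing spline fitted to $n$ observations has $n$ basis functions, and a common way to lower its cost is to minimize the penalized least squares over a subspace. Wood (2003), Kim and Gu (2004) and P.~Bach (2026) built the subspace from the design points. Xu and Wang (2019) used the leading $K$ eigenfunctions of the reproducing kernel, or their approximations on pre-selected points. This basis can be stored before the data arrive.

Statistical analyses of low rank methods, such as F.~Bach (2013) and Amini (2019), let the rank depend on the smoothing parameter $\lambda$. The bounds in Xu and Wang (2019) are of another kind. They compare the approximate and exact fits for arbitrary responses, and they tend to zero uniformly in $\lambda$ as $K\to\infty$. This is attractive because $\lambda$ is selected after the basis is fixed. However, their constants involve inverse eigenvalues of the truncated kernel matrix and are infinite until $K$ is about $n$. It is natural to ask at what rank a uniform bound becomes possible.

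Existing results leave a wide gap. Li (2021) proved that truncated minimum norm interpolants converge to the kernel interpolant as $K\to\infty$ for a fixed design. Quantitative statements follow from band-limited interpolation and Bernstein inequalities (Narcowich, Ward and Wendland 2006; Hangelbroek and Rieger 2023; Sun and Ling 2025; Wenzel 2026). These depend on the smallest distance between two design points. For random points in $\R^d$ this distance has order $n^{-2/d}$, which leads to the condition $K\gg n^2$. Counting dimensions only shows that a rank of about $n$ is necessary. We are not aware of earlier results between these two orders.

In this paper we show that the threshold is usually strictly between them. The cubic spline illustrates why. Two very close points measure a first derivative, which is a bounded functional on the model space and is therefore harmless. Three close points measure a second derivative, which is unbounded. The tightest triple has diameter of order $n^{-3/2}$, and the threshold is $n^{3/2}$. In the plane, three points measure a second derivative only if they are nearly collinear, so both the size and the shape of a cluster matter. For the planar thin-plate spline of order three the threshold is $n^{7/5}$. Our lower bounds hold for every precomputed subspace, and both methods of Xu and Wang (2019) attain these thresholds.

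Section 2 defines the errors and gives the lower bound. Section 3 gives the Bernstein inequality and the upper bounds. Section 4 lists the resulting thresholds and the cases left open. Proofs are in the appendices.

\section{Lower Bound for Precomputed Subspaces}

\subsection{Smoothing spline and its low rank approximations}

Let $\CX=[0,1]^d$. Let $m\ge1$ be a real number with $m>d/2$, and set
\[
\nu=m-d/2,\qquad k=\lceil\nu\rceil .
\]
We assume that $\CH=\CH_0\oplus\CH_1$ is the Sobolev space $W_2^m(\CX)$ with an equivalent Hilbert norm, and that $\CH_0$ has finite dimension $p\ge0$. This covers polynomial splines, thin-plate splines and Mat\'ern kernels of smoothness $\nu$. Let $P_1$ be the projection onto $\CH_1$, and let $R_1$ be the reproducing kernel of $\CH_1$. For distinct points $X=\{x_1,\ldots,x_n\}\subset\CX$ and responses $\bm y$, the smoothing spline $\hat f$ minimizes
\begin{equation}\label{pls}
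\sum_{i=1}^n\{y_i-f(x_i)\}^2+\tau\|P_1f\|_{\CH}^2,\qquad \tau=n\lambda>0 .
\end{equation}
Let $T$ be the $n\times p$ matrix of a basis of $\CH_0$ evaluated on $X$, assumed to have rank $p<n$, and let $\Sigma=\{R_1(x_i,x_j)\}$. Then $P_1\hat f=\sum_ic_iR_1(\cdot,x_i)$ with $T^\top\bm c=\bm 0$ (Wahba 1990).

For a finite-dimensional subspace $V\subset\CH_1$, let $f_V$ minimize \eqref{pls} over $\CH_0\oplus V$. Let $P_V$ be the projection onto $V$, and let $\Sigma_V$ be the matrix of the reproducing kernel of $V$ on $X$. We consider the two subspaces of Xu and Wang (2019).
\begin{itemize}
\item $\tilde\CH_1$ is spanned by the first $K$ eigenfunctions of $R_1$ in $L_2(\CX)$.
\item $\check\CH_1$ is spanned by $\sum_jv_{jl}R_1(\cdot,z_j)$, $l=1,\ldots,K$, where $(v_{jl})_j$ is the $l$th eigenvector of $\{R_1(z_i,z_j)\}$. We take the pre-selected points $z_j$ to be the grid $\{1/q,\ldots,1\}^d$, of any size $N=q^d\ge K$.
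\end{itemize}
A \emph{random design} consists of $n$ independent points from a fixed density on $\CX$ that is bounded away from zero and infinity. In that case $T$ has rank $p$ with probability tending to one.

\subsection{Two measures of error}

Bold symbols such as $\hat{\bm f}$ denote vectors of values on $X$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L_2$ norm. Define
\[
E(V)=\sup_{\lambda>0}\ \sup_{\bm y\ne\bm 0}\frac{\|\bm f_V-\hat{\bm f}\|}{\|\bm y\|},
\qquad
\Delta(V)=\max_{\bm c\neq \bm 0,\ T^\top\bm c=\bm 0}\frac{\bm c^\top(\Sigma-\Sigma_V)\bm c}{\bm c^\top\Sigma\bm c}.
\]
The first is the uniform error in the fitted values. The second is the relative error in the kernel matrix. The following elementary lemma shows that $\Delta(V)$ also describes the error in the penalty norm at each single $\lambda$.

\begin{lemma}\label{lem:basic}
We have $E(V)\le\Delta(V)\le1$. For every $\lambda>0$,
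\[
\Delta(V)\le\sup_{\bm y:\,P_1\hat f\ne0}\frac{\|P_1(f_V-\hat f)\|_{\CH}^2}{\|P_1\hat f\|_{\CH}^2}\le\frac{\Delta(V)}{1-\Delta(V)} .
\]
\end{lemma}

\subsection{Lower bound}

Define
\[
\theta_L=\begin{cases}(2d-1)\nu, & k=3\text{ and }d\ge2,\\[2pt]
k+(d-1)\{k(k-1)/2+\max(\nu,1)\}, &\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:lower}
Consider a random design, and for each $n$ let $V\subset\CH_1$ be a nonrandom subspace of dimension $K=K_n\ge1$. Assume that either
\begin{enumerate}
\item[(a)] $K\le n^{1+d/\theta_L-\epsilon}$ for some $\epsilon>0$, or
\item[(b)] $\nu$ is not an integer, $\min(d,k)=1$, and $K=o(n^{1+1/k})$.
\end{enumerate}
Then there is a constant $c>0$ such that $\Pr\{E(V)\ge c\}\to1$.
\end{theorem}

Lemma \ref{lem:basic} and Theorem \ref{thm:lower} are proved in Appendix A.

\medskip\noindent\textbf{Remarks:}
\begin{enumerate}
\item Let the columns of $Q_2$ be an orthonormal basis of the null space of $T^\top$. Each bound in Theorem 1 of Xu and Wang (2019) contains a multiple of $B\|\Sigma-\Sigma_V\|_F^2$, where $B=\operatorname{tr}\{(Q_2^\top\Sigma Q_2)^{-2}\}$. This product is at least $\Delta(V)^2$. Their proof rests on a bound for the error in $\bm c$. Since $\tau\bm c=\bm y-\hat{\bm f}$, Theorem \ref{thm:lower} shows that this error can be as large as a fixed fraction of $\|\bm c\|$.
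\item Ordinary noise also exposes the error. The proof gives a nonrandom $\lambda$ and a unit vector $\bm u$ with at most $k$ nonzero entries such that $\|(S-S_V)\bm u\|\ge c$, where $S$ and $S_V$ are the two smoother matrices. Under independent normal errors with a common variance, and given the design, the standard deviation of $\bm u^\top(\hat{\bm f}-\bm f_V)$ is therefore at least $c$ times that of one error.
\item This $\lambda$ is very small. The theorem limits guarantees that are uniform in $\lambda$, and it does not conflict with the good performance of small ranks at a well chosen $\lambda$. It does not cover subspaces that depend on the design, or methods that change the penalty.
\end{enumerate}

\section{Upper Bounds for Eigensystem Truncation}

\subsection{A Bernstein inequality}

Let $\mathcal F$ be the Fourier transform, let $\br\omega=(1+\|\omega\|^2)^{1/2}$, and let
$\|u\|_{(b)}^2=\int_{\R^d}|\mathcal Fu(\omega)|^2\br\omega^{2b}d\omega$.
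For a nonempty finite set $Y$ and $0<\sigma<\nu$, define
\[
\beta_\sigma(Y)=\max_\mu\ \|\mu\|_{(\sigma-m)}/\|\mu\|_{(-m)},
\]
where $\mu$ ranges over nonzero real measures on $Y$. This is the best constant in the Bernstein inequality $\|f\|_{(m+\sigma)}\le\beta_\sigma(Y)\|f\|_{(m)}$ for linear combinations of Mat\'ern kernels centered on $Y$. Let $\rho_k(X)$ be the smallest diameter of $k+1$ design points, and let
\[
\theta_U=\sum_{i=1}^k\{d+1-\min(i,\nu)\}+d\sum_{i=1}^{k-1}(\nu-i).
\]

\begin{theorem}\label{thm:bern}
(a) For $0<\sigma<\nu-k+1$ there is a constant $C$ such that $\beta_\sigma(X)\le C\rho_k(X)^{-\sigma}$ for every design with $n>k$.

(b) Let $d\ge2$ and $1<\nu\le d+1$. For a random design and every $\epsilon>0$ there are constants $\sigma\in(0,\nu)$ and $C$ such that, with probability tending to one,
\[
\beta_\sigma(X)\le C\big(n^{1+d/\theta_U+\epsilon}\big)^{\sigma/d}.
\]
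\end{theorem}

The proof is in Appendix B. Part (a) is the easy part. The idea of replacing the separation distance by the span of several points is familiar from B-splines (de Boor 1978) and from Ingham inequalities with weakened gap conditions (Baiocchi, Komornik and Loreti 2002). Part (b) takes the shapes of clusters into account. The role of polynomial degeneracy in a shrinking cluster of fixed shape is known from flat limits of kernel matrices (Barthelm\'e and Usevich 2021). Here we need the probability of near degeneracy over all shapes, including clusters nested at several scales.

\subsection{Error bounds}

\begin{theorem}\label{thm:upper}
Let $V$ be $\tilde\CH_1$ or $\check\CH_1$, and let $0<\sigma<\nu$. There is a constant $C$, independent of $X$, $K$ and $N$, such that
\begin{equation}\label{eq:upper}
E(V)\le\Delta(V)\le CK^{-2\sigma/d}\beta_\sigma(X)^2 .
\end{equation}
For a random design, $\Delta(V)\to0$ in probability if either
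\begin{enumerate}
\item[(a)] $K/n^{1+1/k}\to\infty$, or
\item[(b)] $d\ge2$, $1<\nu\le d+1$, and $K\ge n^{1+d/\theta_U+\epsilon}$ for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. It needs neither bounded eigenfunctions nor convergence of individual discrete eigenfunctions. Together with Lemma \ref{lem:basic}, it also bounds the error of the penalized component in the $L_2$ and supremum norms, relative to $\|P_1\hat f\|_{\CH}$.

\section{Thresholds for Common Spline Models}

If $\min(d,k)=1$, then $\theta_L=dk$ and Theorem \ref{thm:upper}(a) matches Theorem \ref{thm:lower}. If $d\ge2$, summation shows that $\theta_U=\theta_L$ for $k=2$, for $k=3$, and for integer $\nu$. This proves the following.

\begin{corollary}\label{cor}
Suppose that $(d,\nu)$ is in one of the ranges below, and let
\[
\theta=\begin{cases}
dk, & d=1\text{ or }\nu\le1,\\
d+1+(d-1)\nu, & d\ge2,\ 1<\nu\le2,\\
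(2d-1)\nu, & d\ge2,\ 2<\nu\le3,\\
\nu+(d-1)\nu(\nu+1)/2, & \nu\text{ an integer},\ \nu\le d+1 .
\end{cases}
\]
Consider a random design and any $\epsilon>0$. If $K\ge n^{1+d/\theta+\epsilon}$, then $E(V)$ and $\Delta(V)$ tend to zero in probability for $V=\tilde\CH_1$ and $V=\check\CH_1$. If $K\le n^{1+d/\theta-\epsilon}$, then for every nonrandom $V$ of dimension $K$ both exceed a positive constant with probability tending to one. For polynomial splines the two conditions can be weakened to $K/n^{1+1/m}\to\infty$ and $K/n^{1+1/m}\to0$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Rank thresholds given by Corollary \ref{cor}.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Model & $d$ & $\nu$ & $\theta$ & Threshold\\
\midrule
Linear spline & 1 & $1/2$ & 1 & $n^2$\\
Cubic spline & 1 & $3/2$ & 2 & $n^{3/2}$\\
Quintic spline & 1 & $5/2$ & 3 & $n^{4/3}$\\
Thin-plate, $m=2$ & 2 & 1 & 2 & $n^2$\\
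Mat\'ern & 2 & $3/2$ & $9/2$ & $n^{13/9}$\\
Thin-plate, $m=3$ & 2 & 2 & 5 & $n^{7/5}$\\
Mat\'ern & 2 & $5/2$ & $15/2$ & $n^{19/15}$\\
Thin-plate, $m=4$ & 2 & 3 & 9 & $n^{11/9}$\\
Thin-plate, $m=3$ & 3 & $3/2$ & 7 & $n^{10/7}$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} gives examples. Two questions remain open. First, for $d\ge2$ and the values $\nu>3$ not covered by Corollary \ref{cor}, our bounds do not match. They place the exponent between $1+d/\theta_L$ and $1+1/k$. Second, our lower bound concerns fitted values, coefficients and the penalty norm. We do not claim a matching threshold for the $L_2(\CX)$ norm used by Xu and Wang (2019).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amini, A. A. (2019). Spectrally-truncated kernel ridge regression and its free lunch. arXiv:1906.06276.

Arcang\'eli, R., L\'opez de Silanes, M. C. and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. \emph{Numer. Math.} 107.

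Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A. and Zandieh, A. (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}.

Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. \emph{COLT}.

Bach, P. (2026). Truly optimal low rank thin plate spline smoothing using a truncated Demmler--Reinsch basis. arXiv:2609.30046.

Baiocchi, C., Komornik, V. and Loreti, P. (2002). Ingham--Beurling type theorems with weakened gap conditions. \emph{Acta Math. Hungar.} 97.

Barthelm\'e, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.} 42.

Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73.

Chen, X., Kane, D. M., Price, E. and Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. \emph{FOCS}.

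de Boor, C. (1978). \emph{A Practical Guide to Splines}. Springer.

Hangelbroek, T. and Rieger, C. (2023). Extending error bounds for radial basis function interpolation to measuring the error in higher order Sobolev norms. arXiv:2302.07306.

Kim, Y.-J. and Gu, C. (2004). Smoothing spline Gaussian regression: more scalable computation via efficient approximation. \emph{J. R. Stat. Soc. B} 66.

Li, W. (2021). Generalization error of minimum weighted norm and kernel interpolation. arXiv:2008.03365.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.} 24.

Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton.

Sun, Z. and Ling, L. (2025). Inverse inequalities for kernel-based approximation on bounded domains and Riemannian manifolds. arXiv:2508.05376.

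Triebel, H. (1992). \emph{Theory of Function Spaces II}. Birkh\"auser.

Wahba, G. (1990). \emph{Spline Models for Observational Data}. SIAM.

Wenzel, T. (2026). Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.

Wood, S. N. (2003). Thin plate regression splines. \emph{J. R. Stat. Soc. B} 65.

Xu, D. and Wang, Y. (2019). Low rank approximation for smoothing spline via eigensystem truncation. arXiv:1911.10434.
\par}

\appendix
\section{Proofs of Lemma \ref{lem:basic} and Theorem \ref{thm:lower}}

We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when both directions hold. A point of $\R^d$ is written $x=(s,t)$ with $s\in\R$ and $t\in\R^{d-1}$. The appendices use four standard facts.
\begin{enumerate}
\item[(F1)] There is a linear extension $f\mapsto\bar f$ from $\CX$ to $\R^d$ with $\|\bar f\|_{(0)}\lesssim\|f\|_2$ and $\|\bar f\|_{(m)}\lesssim\|f\|_{\CH}$ (Stein 1970, with interpolation for fractional $m$).
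\item[(F2)] If $h$ is small enough and every point of $\CX$ is within $h$ of a finite set $Y\subset\CX$, then $\|f\|_2^2\lesssim h^d\sum_{x\in Y}f(x)^2+h^{2m}\|f\|_{\CH}^2$ (Arcang\'eli et al.\ 2007).
\item[(F3)] If $\psi\in C_c^\infty(\R^d)$ and $\sum_{z\in\mathbb Z^d}\psi(\cdot-z)=1$, then $\|u\|_{(b)}^2\asymp\sum_z\|\psi(\cdot-z)u\|_{(b)}^2$ for each real $b$ (Triebel 1992, Section 2.4.7).
\item[(F4)] The $K$th singular value of the embedding $W_2^m(\CX)\to L_2(\CX)$ is $O(K^{-m/d})$ (Birman and Solomyak 1967).
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Let $\xi=\sum_ic_iR_1(\cdot,x_i)$. Then $\bm c^\top\Sigma\bm c=\|\xi\|_{\CH}^2$ and $\bm c^\top(\Sigma-\Sigma_V)\bm c=\|\xi-P_V\xi\|_{\CH}^2$, so $0\le\Delta\le1$. As $\bm y$ varies, $P_1\hat f$ runs through all such $\xi$ with $T^\top\bm c=\bm 0$. Since $P_1f_V\in V$, the lower bound follows.

Let $G=Q_2^\top\Sigma Q_2$ and $G_V=Q_2^\top\Sigma_VQ_2$. We have $I-S=\tau Q_2(G+\tau I)^{-1}Q_2^\top$, and likewise for $S_V$. From $(1-\Delta)G\preceq G_V\preceq G$ we obtain
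\[
0\preceq S-S_V\preceq\Delta\tau\,Q_2G\{(1-\Delta)G+\tau I\}^{-1}(G+\tau I)^{-1}Q_2^\top .
\]
The right side has norm at most $\Delta$, so $E\le\Delta$. Because $\bm c=Q_2(G+\tau I)^{-1}Q_2^\top\bm y$, its quadratic form at $\bm y$ is at most $\Delta(1-\Delta)^{-1}\tau\bm c^\top\Sigma\bm c$. The minimum of \eqref{pls} is $\bm y^\top(I-S)\bm y$, and likewise for $V$. Expanding \eqref{pls} about $\hat f$ therefore gives
\begin{equation}\label{eq:pyth}
\bm y^\top(S-S_V)\bm y=\|\bm f_V-\hat{\bm f}\|^2+\tau\|P_1(f_V-\hat f)\|_{\CH}^2 ,
\end{equation}
which proves the upper bound.
\end{proof}

The next lemma constructs the clusters. For weights $w_a$ on points $x_a$, we write $w(g)=\sum_aw_ag(x_a)$ and also regard $w$ as a measure.

\begin{lemma}\label{lem:shape}
Let $x_0=0$. For small $r>0$ there is a set $\mathcal S_r$ of tuples $(x_1,\ldots,x_k)$ with $\vol(\mathcal S_r)\gtrsim r^{\theta_L}$ and the following properties. Each tuple has $\|x_a\|\le C_0r$ and $ar\le s_a\le(a+\frac12)r$. It carries weights $w_0,\ldots,w_k$ with $\|w\|\lesssim1$, $w(s^k)=r^k$, and
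\[
\|w\|_{(-m)}^2\lesssim\begin{cases}r^{2\nu},&\nu<k,\\ r^{2\nu}\log(1/r),&\nu=k.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $s_1,\ldots,s_k$ range over the stated intervals, and put $t_a=\sum_{i=1}^kb_is_a^i$ with $b_i\in\R^{d-1}$. The map $(b_i)\mapsto(t_a)$ has Jacobian of order $r^{(d-1)k(k+1)/2}$. Weights are determined by the numbers $w(s^i)$, $0\le i\le k$, and they are bounded when $w(s^i)=O(r^i)$. We will arrange that
\begin{equation}\label{eq:mom}
w(x^\alpha)=O(r^\nu)\quad\text{for all monomials of degree at most }k-1 .
\end{equation}

In the second case of the definition of $\theta_L$, take $\|b_i\|\le1$ for $i<k$ and $\|b_k\|\le r^{\max(\nu,1)-k}$. The volume has order $r^{\theta_L}$. Set $w(s^i)=0$ for $i<k$. If $b_k=0$, each monomial is a polynomial in $s$ with bounded coefficients, so $w(x^\alpha)=O(r^k)$. Restoring $b_k$ moves each point by $O(r^\nu)$. This gives \eqref{eq:mom}.

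Now let $k=3$ and $d\ge2$, and put $\kappa=r^{\nu-3}$. Take
\[
\|b_1\|\le1,\qquad \kappa/2\le\|b_2\|\le\kappa,\qquad b_3=-\zeta\kappa b_2+b',
\]
where $|\zeta|\le1$, $b'\perp b_2$ and $\|b'\|\le\kappa$. These coefficients fill a volume of order $\kappa^{d-1}\kappa^2\kappa^{d-2}$. Hence $\vol(\mathcal S_r)\asymp r^{3+6(d-1)}\kappa^{2d-1}=r^{(2d-1)\nu}$. Set $w(1)=w(s)=0$ and $w(s^2)=\zeta r^\nu$. At the points, $t'=t-b_1s$ is $O(r^{\nu-1}+r^{2\nu-3})=O(r^{\nu-1})$. Thus every quadratic monomial in $(s,t')$ other than $s^2$ is $O(r^\nu)$ there. Also $w(t')=\zeta r^\nu b_2+r^3b_3=r^3b'=O(r^\nu)$. This gives \eqref{eq:mom} again.

In both cases $\|x_a\|\lesssim r$. By \eqref{eq:mom} and Taylor's formula,
\[
|\mathcal Fw(\omega)|\lesssim\min\{1,\ r^\nu\br\omega^{k-1}+r^k\|\omega\|^k\}.
\]
Integrate its square against $\br\omega^{-2\nu-d}$, using the first bound for $\|\omega\|>1/r$ and the second elsewhere.
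\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: scales.} Let $h=C(\log n/n)^{1/d}$ with $C$ large. With probability tending to one, every point of $\CX$ is within $h$ of $X$. We choose $\rho=rh$ and an integer $L\ge1$ such that, with $\ell_i=2^i\rho$,
\begin{equation}\label{eq:scales}
\max(K,n)\,\ell_L^d\to0,\qquad n^{k+1}h^{dk}r^{\theta_L}\to\infty .
\end{equation}
In case (a) we may assume $\epsilon<d/\theta_L$. Take $\rho^{-d}=n^{1+d/\theta_L-\epsilon/3}$, with $L=1$ if $\nu<k$ and $L=\lceil\epsilon\log_2n/(3d)\rceil$ if $\nu=k$. In case (b) we have $\theta_L=dk$, and we take $L=1$ and $\max(K,n)\ll\rho^{-d}\ll n^{1+1/k}$. In all cases the weights in Lemma \ref{lem:shape} satisfy $\|w\|_{(-m)}^2\lesssim r^{2\nu}L\to0$. Set
\[
\tau=\rho^{2\nu}L,\qquad A^2=\rho^{2(k-\nu)}L .
\]

\emph{Step 2: a function nearly orthogonal to $V$.} Fix $F\in C_c^\infty(\R^d)$ with $F(x)=s^k$ for $\|x\|\le C_0$. Let $f(x)=\sum_{i=0}^{L-1}\ell_i^kF(x/\ell_i)$. Since either $L=1$ or $\nu=k$,
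\[
\br\omega^m|\mathcal Ff(\omega)|\lesssim\rho^{k-\nu}\sum_{i<L}\ell_i^{d/2}\br{\ell_i\omega}^{-2d}.
\]
Terms $i$ and $i'$ of the sum have $L_2$ inner product $O(2^{-d|i-i'|/2})$. Hence $\|f\|_{(m)}\lesssim A$, and $\sup_\omega\br\omega^{2m}|\mathcal Ff(\omega)|^2\lesssim A^2\ell_L^d$.

Let $f_z$ be the restriction of $f(\cdot-z)$ to $\CX$. For a unit vector $v\in V$, the functional $g\mapsto\br{g|_{\CX},v}_{\CH}$ is a distribution $u$ with $\|u\|_{(-m)}\lesssim1$. Plancherel's identity gives
\[
\int_{\R^d}\br{f_z,v}_{\CH}^2\,dz\asymp\int|\mathcal Fu|^2|\mathcal Ff|^2\lesssim A^2\ell_L^d .
\]
Summing over an orthonormal basis of $V$ yields $\int\|P_Vf_z\|_{\CH}^2dz\lesssim A^2K\ell_L^d$. By \eqref{eq:scales} and Markov's inequality, there is a nonrandom set $\mathcal G\subset\CX$ of volume $1-o(1)$ on which $\|P_Vf_z\|_{\CH}=o(A)$ uniformly.

\emph{Step 3: the design contains a cluster.} The design density is a mixture of the uniform density, with some weight $c_0>0$, and a bounded density. Select from the uniform component an independent Poisson number of points with mean $c_0n/2$. With probability tending to one, the design thus contains a homogeneous Poisson process of intensity $c_0n/2$.

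Divide $\CX$ into $\lceil n^{1/d}\rceil^d$ equal cubes. Call a cube successful if it contains exactly $k+1$ Poisson points and they have the form $z,z+hx_1',\ldots,z+hx_k'$, where $(x_1',\ldots,x_k')\in\mathcal S_r$ and $z\in\mathcal G$ lies in the concentric cube of one third the side. These events are independent. Their probabilities sum to at least a constant times $n^{k+1}h^{dk}r^{\theta_L}$. So some cube is successful with probability tending to one, and we take the first.

The support of $f_z$ has diameter $O(\ell_L)=o(n^{-1/d})$, so it lies inside this cube. The design points outside the Poisson process avoid it with probability $1-O(n\ell_L^d)\to1$. On these events put $y_i=f_z(x_i)$. Let $\bm w$ be the weights of the cluster, extended by zeros. Since $f=Ls^k$ for $\|x\|\le C_0\rho$,
\[
\bm w^\top\bm y=L\rho^k\asymp\|\bm y\|,\qquad \|\bm y\|^2\asymp\tau A^2 .
\]

\emph{Step 4: the two fits differ.} Since $\CH_0$ is finite-dimensional, $\|g\|_{\CH}\lesssim\|P_1g\|_{\CH}+\|g\|_2$ for $g\in\CH$. Together with (F1) and (F2), this gives, for large $n$,
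\[
\|\bar g(z+h\,\cdot)\|_{(m)}^2\lesssim h^{-d}\|g\|_2^2+h^{2\nu}\|g\|_{\CH}^2\lesssim\|\bm g\|^2+h^{2\nu}\|P_1g\|_{\CH}^2 .
\]
By Lemma \ref{lem:shape} and duality,
\begin{equation}\label{eq:wg}
(\bm w^\top\bm g)^2\lesssim r^{2\nu}L\|\bm g\|^2+\tau\|P_1g\|_{\CH}^2 .
\end{equation}
Let $\Pi=\bm y^\top(\bm y-\hat{\bm f})$ be the minimum of \eqref{pls}. Using \eqref{eq:wg} and $\|\hat{\bm f}\|\le\|\bm y\|$,
\[
\|\bm y\|\lesssim|\bm w^\top(\bm y-\hat{\bm f})|+|\bm w^\top\hat{\bm f}|\lesssim\Pi^{1/2}+o(\|\bm y\|).
\]
Thus $\Pi\gtrsim\tau A^2$. The normal equation for $\hat f$ in the direction $f_z$ reads $\tau\br{P_1\hat f,f_z}_{\CH}=\Pi$, so $\br{P_1\hat f,f_z}_{\CH}\gtrsim A^2$. On the other hand, $P_1f_V\in V$ and $\|P_1f_V\|_{\CH}^2\le\|\bm y\|^2/\tau\lesssim A^2$. Since $z\in\mathcal G$, we get $\br{P_1f_V,f_z}_{\CH}=o(A^2)$. As $\|f_z\|_{\CH}\lesssim A$, it follows that $\|P_1(\hat f-f_V)\|_{\CH}\gtrsim A$. Now \eqref{eq:pyth} gives $\bm y^\top(S-S_V)\bm y\gtrsim\|\bm y\|^2$.
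\end{proof}

\section{Proof of Theorem \ref{thm:bern}}

\begin{lemma}\label{lem:local}
For $0<h\le1$ and $z\in\mathbb Z^d$, let $Y_z=(h^{-1}X-z)\cap(-1,1)^d$. Then $\beta_\sigma(X)\lesssim h^{-\sigma}\max_z\beta_\sigma(Y_z)$, where the maximum is over nonempty $Y_z$.
\end{lemma}

\begin{proof}
Let $\beta\ge1$ be the maximum. Let $\mu$ be a measure on $X$, and let $\mu_h$ be its image under $x\mapsto x/h$. Fact (F3), with $\psi$ supported in $(-1,1)^d$, gives $\|\mu_h\|_{(\sigma-m)}\lesssim\beta\|\mu_h\|_{(-m)}$. After a change of variables,
\[
\int|\mathcal F\mu|^2(h^{-2}+\|\omega\|^2)^{\sigma-m}d\omega\lesssim\beta^2h^{-2\sigma}\int|\mathcal F\mu|^2(h^{-2}+\|\omega\|^2)^{-m}d\omega\le\beta^2h^{-2\sigma}\|\mu\|_{(-m)}^2 .
\]
This bounds the part of $\|\mu\|_{(\sigma-m)}^2$ with $\|\omega\|>1/h$. The other part is $O(h^{-2\sigma}\|\mu\|_{(-m)}^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bern}(a)]
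Take $h=\rho_k(X)/(2\sqrt d)$, so that each $Y_z$ has at most $k$ points. Let $\mu$ be a measure on $Y_z$ with $\|\mu\|_{(-m)}=1$. Its moments of degree less than $k$ are bounded. Given $\omega$, let $s$ be the coordinate in the direction of $\omega$, and interpolate $e^{-\ii\|\omega\|s}$ at the projected points. By Newton's formula the interpolant has degree less than $k$ and coefficients $O(\br\omega^{k-1})$. Hence $|\mathcal F\mu(\omega)|\lesssim\br\omega^{k-1}$, and $\|\mu\|_{(\sigma-m)}\lesssim1$ because $k-1+\sigma<\nu$. Apply Lemma \ref{lem:local}.
\end{proof}

For part (b), fix $j\ge0$. For $Y=(x_0,\ldots,x_j)$ define
\[
g_Y(\omega)=\br\omega^{-\nu}\max_\mu|\mathcal F\mu(\omega)|/\|\mu\|_{(-m)},
\]
where $\mu$ ranges over nonzero real measures on $Y$. Up to normalization, $g_Y^2$ is a version without ridge of the leverage function in Avron et al.\ (2017). We claim that
\begin{equation}\label{eq:gbound}
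g_Y(\omega)\le C,\quad\text{with $C$ depending only on $d$, $m$ and $j$.}
\end{equation}
The argument is a standard one for sparse exponential sums; compare Chen et al.\ (2016). For $\xi\in\R^d$ write $\prod_a(1-ze^{\ii\xi\cdot x_a})=1+\sum_{l=1}^{j+1}\alpha_lz^l$. Then $|\alpha_l|\le2^{j+1}$ and $\mathcal F\mu(\omega)=-\sum_l\alpha_l\mathcal F\mu(\omega+l\xi)$. Squaring and averaging over $\|\xi\|\le\br\omega$ gives $|\mathcal F\mu(\omega)|^2\lesssim\br\omega^{2m-d}\|\mu\|_{(-m)}^2$, which is \eqref{eq:gbound}.

The main estimate says that $g_Y$ is rarely close to this bound at a high frequency.

\begin{lemma}\label{lem:key}
Let $d\ge2$, and let $1<\nu<d+1$ be a noninteger. There is $C_*=C_*(d,\nu,j)$ such that the following holds for each sufficiently small $\eta>0$. For $\|\omega\|=1/r>1$, let $\mathcal B$ be the set of tuples $Y$ of distinct points in the ball of radius $\sqrt d$ about the origin such that
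\begin{equation}\label{eq:bad}
g_Y(\omega)\ge r^\eta,\qquad r|\omega\cdot(x_a-x_b)|\ge r^{2\eta}\|x_a-x_b\|\quad\text{for all }a,b .
\end{equation}
Then $\vol(\mathcal B)\lesssim r^{\theta_U-C_*\eta}$, where the implied constant may depend on $\eta$.
\end{lemma}

\begin{proof}
We may assume that $r$ is small, that $\omega=(1/r,0,\ldots,0)$, and that $s_0<\cdots<s_j$. In this proof $\lessapprox$ denotes an inequality up to a factor $Cr^{-C'\eta}$, where $C'$ does not depend on $\eta$. We fix $s_0,\ldots,s_j$ and bound the volume of the section $\mathcal B_s$ in the variables $t_0,\ldots,t_j$.

Let $h_0=1$ and $h_a=s_a-s_{a-1}$. For $u\in\R^{j+1}$ and a function with values $F_a$ at the points, summation by parts gives
\begin{equation}\label{eq:parts}
u(F)=(Uu)^\top\partial F,\qquad (Uu)_a=h_a\sum_{l\ge a}u_l,
\end{equation}
where $(\partial F)_0=F_0$ and $(\partial F)_a=(F_a-F_{a-1})/h_a$. The maps $U$ and $\partial$ have determinants $H=\prod_ah_a$ and $1/H$. We write $Fu$ for the vector $(F_au_a)$. Put
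\[
\mathcal N(u)=\sup_{\xi\in\R}\br\xi^{-\nu}|u(e^{-\ii\xi s})| .
\]
Call $u$ \emph{active} if $\mathcal N(u)\le C_1$ and $|u(e^{-\ii s/r})|\ge r^{\eta-\nu}$. The constant $C_1=C_1(d,\nu,j)$ is fixed in Step 4. This property does not involve the $t_a$. By Fourier inversion, an active $u$ satisfies
\begin{equation}\label{eq:inv}
|u(F)|\lesssim\int\br\xi^\nu|\mathcal FF(\xi)|\,d\xi,\qquad F\in C_c^\infty(\R).
\end{equation}

\emph{Step 1: an active vector needs $k+1$ close points.} Let $\Lambda=(k+2)/(\nu-k+1)$ and $r_l=r^{1-\eta\Lambda^l}$, with $\eta\Lambda^{j+1}\le1$. One of the intervals $(r_l,r_{l+1}]$, $0\le l\le j$, contains none of $h_1,\ldots,h_j$. Fix this $l$, and cut the sequence $(s_a)$ at the gaps exceeding $r_{l+1}$. If $u$ is active, its restriction $u_Q$ to one of the resulting groups $Q$ has $|u_Q(e^{-\ii s/r})|\ge r^{\eta-\nu}/(j+1)$.

Choose $s_*\in Q$ and put $v=(s-s_*)/r$. On $Q$ we have $|v|\le M=(j+1)r_l/r$. Apply \eqref{eq:inv} to $v^i\chi\{(s-s_*)/r_{l+1}\}$, where $\chi\in C_c^\infty(-1,1)$ equals one on $[-\frac12,\frac12]$. For $i\le k-1$ this gives
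\[
|u_Q(v^i)|\lesssim r^{-\nu}(r/r_{l+1})^{\nu-i}\le r^{-\nu+(k+2)\eta\Lambda^l}\lesssim M^{-k}r^{2\eta-\nu}.
\]
Consequently, for complex polynomials $P$ of degree less than $k$ with coefficients $O(M^k)$,
\begin{equation}\label{eq:sig}
|u_Q(e^{-\ii v}-P(v))|\gtrsim r^{\eta-\nu}.
\end{equation}
Let $\Omega$ be the convex set of complex numbers within distance one of $[-M,M]$. By the Hermite--Genocchi formula, all divided differences of $e^{-\ii v}$ with nodes in $\Omega$ have modulus at most $e$. So \eqref{eq:sig} applies to the Hermite interpolant at any $k$ or fewer nodes in $\Omega$. If $Q$ had at most $k$ points, interpolation on $Q$ would contradict \eqref{eq:sig}. Hence there is an index $b$ with
\begin{equation}\label{eq:core}
h_{b+1},\ldots,h_{b+k}\le r_j\lessapprox r .
\end{equation}

\emph{Step 2: a determinant bound.} Let $W(u)$ be the matrix with columns $U(s^iu)$, $0\le i\le k-2$. We show that every active $u$ has
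\begin{equation}\label{eq:det}
\det\{W(u)^\top W(u)\}^{1/2}\gtrapprox D:=\prod_{i=1}^{k-1}r^{i-\nu}.
\end{equation}
Let $q$ be a real polynomial of degree at most $k-2$ with a unit coefficient vector. Write $q=q_1q_2$, where $q_1$ is monic and has the roots of $q$ that lie in $\Omega$. Let $v\in[-M,M]$. A root $\zeta$ of $q_1$ has $1+|\zeta|\le M+2$. A root of $q_2$ has $|v-\zeta|\ge1$, and so $1+|\zeta|\le(M+2)|v-\zeta|$. The modulus of the leading coefficient of $q$, times $\prod_\zeta(1+|\zeta|)$, is at least one. It follows that $|q_2(v)|\gtrsim M^{-k}$. Also $|q_2'(v)/q_2(v)|\le k$.

Let $P$ interpolate $e^{-\ii v}$ at the roots of $q_1$, with $P=0$ if there are none. Then $(e^{-\ii v}-P)/q_1$ and its derivative are divided differences with nodes in $\Omega$. Hence $G=(e^{-\ii v}-P)/q$ and $G'$ are $O(M^k)$ on $[-M,M]$. Let $F=G(v)$ on $Q$ and $F=0$ at the other points. Then $\|\partial F\|\lesssim M^k/r$. By \eqref{eq:parts} and \eqref{eq:sig},
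\[
\|U(q(v)u)\|\gtrapprox r^{1-\nu}.
\]
Thus all $k-1$ singular values of the matrix with columns $U(v^iu)$ are $\gtrapprox r^{1-\nu}$. The change from the powers $v^i$ to the powers $s^i$ is triangular with diagonal entries $r^i$. This proves \eqref{eq:det}.

\emph{Step 3: the volume of the active vectors.} A smooth step that rises between $s_{a-1}$ and $s_a$, cut off on a unit interval beyond all the points, has Fourier transform $O(\br\xi^{-1}\br{h_a\xi}^{-\nu-1})$. So \eqref{eq:inv} gives $|\sum_{l\ge a}u_l|\lesssim h_a^{-\nu}$. The same holds for $\sum_{l<a}u_l$, since $|u(1)|\le C_1$. Fix any $b$ satisfying \eqref{eq:core}. Order the indices as $b,b+1,\ldots,j,b-1,\ldots,0$, and attach to the index $a$ the linear functional
\[
u\Big(\prod_{b\le l<a}(s-s_l)\Big)\ \ (b\le a<b+k),\qquad
h_a^\nu\sum_{l\ge a}u_l\ \ (a\ge b+k),\qquad
h_{a+1}^\nu\sum_{l\le a}u_l\ \ (a<b).
\]
These functionals are bounded on the active vectors. In the chosen order they form a triangular system, with diagonal entries at least $h_a^{a-b}$, $h_a^\nu$ and $h_{a+1}^\nu$ respectively. Therefore
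\begin{equation}\label{eq:volact}
\vol\{u\text{ active}\}\lesssim\prod_{a=1}^jh_a^{-e_a},
\end{equation}
where $e_{b+i}=\min(i,\nu)$ for $1\le i\le k$, and $e_a=\nu$ otherwise.

\emph{Step 4: double counting.} Let $\mathcal I$ be the set of pairs $(t,u')$ such that $t\in\mathcal B_s$, $u'$ is active, and
\begin{equation}\label{eq:inc}
\|u'(s^it)\|\le C_2r^{-2\eta},\qquad 0\le i\le k-2 .
\end{equation}
First fix $t\in\mathcal B_s$. By \eqref{eq:bad}, $\|\partial t\|\lesssim r^{-2\eta}$, and there is a measure $u$ on $Y$ with $\|u\|_{(-m)}=1$ and $|u(e^{-\ii s/r})|\ge r^{\eta-\nu}$. Let $Z$ consist of the vectors $q(s)u+w$, where $\|Uw\|\le1$ and $q$ is a polynomial of degree at most $k-2$ with coefficients in $[-1,1]$.

The measure $\{1+q(s)\}u$ has bounded $\|\cdot\|_{(-m)}$ norm. So its moments of degree less than $k$ are bounded, and by \eqref{eq:gbound} so is its value of $\mathcal N$. By \eqref{eq:parts} and $\nu>1$, we have $\mathcal N(w)\lesssim1$ and $\|w(s^it)\|\lesssim r^{-2\eta}$. We can therefore fix $C_1$ and $C_2$ so that every $u'\in u+Z$ satisfies $\mathcal N(u')\le C_1$ and \eqref{eq:inc}. In particular, $u$ is active. By the triangle inequality, for each $z\in Z=-Z$ at least one of $u+z$ and $u-z$ is active. The set $UZ$ is the sum of the unit ball and $W(u)[-1,1]^{k-1}$, so \eqref{eq:det} gives $\vol(Z)\gtrapprox D/H$. Hence
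\[
\vol(\mathcal I)\gtrapprox\vol(\mathcal B_s)\,D/H .
\]

Next fix an active $u'$. For each of the $d-1$ coordinates of $t$, the vector $z=\partial t\in\R^{j+1}$ must satisfy $\|z\|\lesssim r^{-2\eta}$ and $\|W(u')^\top z\|\lesssim r^{-2\eta}$. By \eqref{eq:det}, these $z$ fill a volume $\lessapprox1/D$. Hence
\[
\vol(\mathcal I)\lessapprox\vol\{u'\text{ active}\}\,(H/D)^{d-1}.
\]
Comparing the two bounds and using \eqref{eq:volact},
\[
\vol(\mathcal B_s)\lessapprox D^{-d}\prod_{a=1}^jh_a^{d-e_a}.
\]
All the exponents $d-e_a$ exceed $-1$, because $\nu<d+1$. Integrate over $s_0$ and over the gaps subject to \eqref{eq:core}, and sum over $b$. The result is
\[
\vol(\mathcal B)\lessapprox D^{-d}\prod_{i=1}^kr^{d+1-\min(i,\nu)}=r^{\theta_U}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bern}(b)]
The function $b\mapsto\log\|\mu\|_{(b)}$ is convex, so $\beta_\sigma$ can only increase when $m$ is decreased. Also $\theta_U$ is left continuous in $\nu$. It therefore suffices to treat noninteger $\nu$.

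Let $\sigma=\eta/2$ and $0<r<1$. For $j+1$ points $Y$ in $(-1,1)^d$,
\[
\beta_\sigma(Y)^2\lesssim r^{-2\sigma}+\int_{\|\omega\|>1/r}g_Y(\omega)^2\|\omega\|^{\eta-d}d\omega .
\]
Apply the conditions \eqref{eq:bad} at each $\omega$, with $1/\|\omega\|$ in place of $r$. Frequencies that violate the first condition contribute $O(1)$ to the integral. Those that violate the second occupy a fraction $O(\|\omega\|^{-2\eta})$ of each sphere, so by \eqref{eq:gbound} they also contribute $O(1)$. By \eqref{eq:gbound}, Lemma \ref{lem:key} and Fubini's theorem, the remaining contribution has integral $O(r^{\theta_U-(C_*+1)\eta})$ over $Y$. Markov's inequality gives, for a suitable $C$,
\begin{equation}\label{eq:tail}
\vol\{Y:\beta_\sigma(Y)>Cr^{-\sigma}\}\lesssim r^{\theta_U-(C_*+1)\eta}.
\end{equation}

Now take $h=n^{-(1+\epsilon/2)/d}$, $r=n^{-1/\theta_U-\epsilon/(2d)}$, and an integer $J>2/\epsilon$. Only $O(h^{-d})$ of the sets $Y_z$ in Lemma \ref{lem:local} can be nonempty. The probability that one has more than $J$ points is $O\{h^{-d}(nh^d)^{J+1}\}=O(n^{1-J\epsilon/2})\to0$. Let $C_*$ serve for all $j<J$. By \eqref{eq:tail}, the probability that some $Y_z$ has at most $J$ points and $\beta_\sigma(Y_z)>Cr^{-\sigma}$ is at most a constant times
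\[
\sum_{j<J}h^{-d}(nh^d)^{j+1}r^{\theta_U-(C_*+1)\eta}\lesssim n\,r^{\theta_U-(C_*+1)\eta}.
\]
This tends to zero when $\eta$ is small enough. Outside these events, Lemma \ref{lem:local} gives $\beta_\sigma(X)\lesssim(hr)^{-\sigma}$. Finally, $(hr)^{-d}=n^{1+d/\theta_U+\epsilon}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We first show that both subspaces satisfy
\begin{equation}\label{eq:jackson}
\|f\|_2\lesssim K^{-m/d}\|f\|_{\CH},\qquad f\in\CH_1\ominus V .
\end{equation}
For $\tilde\CH_1$, the best constant is the $(K+1)$th singular value of the embedding $\CH_1\to L_2(\CX)$, so (F4) applies.

The space $\check\CH_1$ is the leading eigenspace in $\CH_1$ of the quadratic form $\Gamma(f)=N^{-1}\sum_jf(z_j)^2$. Apply (F3) and the Sobolev embedding to $\bar f(\cdot/q)$. This gives $\Gamma(f)\lesssim\|f\|_2^2+N^{-2m/d}\|f\|_{\CH}^2$. Since $N\ge K$, we get $\Gamma(f)\lesssim K^{-2m/d}\|f\|_{\CH}^2$ on $\CH_1\ominus\tilde\CH_1$. By the min-max principle the same bound holds on $\CH_1\ominus\check\CH_1$. Now (F2) gives \eqref{eq:jackson} for large $N$. For bounded $N$, and hence bounded $K$, the inequality is trivial.

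Let $T^\top\bm c=\bm 0$, and let $\mu$ have mass $c_i$ at $x_i$. Since $\mu$ annihilates $\CH_0$,
\[
\bm c^\top\Sigma\bm c=\sup\{\mu(f)^2:\|f\|_{\CH}\le1\}\gtrsim\|\mu\|_{(-m)}^2 .
\]
For a unit vector $f\in\CH_1\ominus V$, (F1), \eqref{eq:jackson} and H\"older's inequality give
\[
\|\bar f\|_{(m-\sigma)}\le\|\bar f\|_{(0)}^{\sigma/m}\|\bar f\|_{(m)}^{1-\sigma/m}\lesssim K^{-\sigma/d}.
\]
Taking the supremum of $\mu(f)^2$ over such $f$, we obtain $\bm c^\top(\Sigma-\Sigma_V)\bm c\lesssim K^{-2\sigma/d}\|\mu\|_{(\sigma-m)}^2$. Together with Lemma \ref{lem:basic}, this proves \eqref{eq:upper}.

For a random design, a union bound gives $\Pr\{\rho_k(X)\le\rho\}\lesssim n^{k+1}\rho^{dk}$. Under condition (a) we therefore have $K^{1/d}\rho_k(X)\to\infty$ in probability, and Theorem \ref{thm:bern}(a) gives $\Delta(V)\to0$. Under condition (b), apply Theorem \ref{thm:bern}(b) with $\epsilon/2$. Then $\Delta(V)\lesssim n^{-\sigma\epsilon/d}$ with probability tending to one. \qed

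\end{document}
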